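\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ph}{\bar{\phi}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

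\title{\bf Causal clustering without clusters: matching the best cluster experiment on every network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Causal clustering partitions a network to minimize the worst-case mean-squared error of the estimated global average treatment effect. We show that this error can be attained without finding a partition, and without observing most of the network. The optimal clustering is hard to approximate within any constant under the small-set expansion hypothesis. Yet when spillovers are local to zero, a Gaussian experiment computed in polynomial time comes within a factor $\pi/2$ of it. A second experiment uses only the friend lists of $m$ random units. On every network, and up to an additive $O(1/m)$, it is within a constant of every design analyzed by a difference in means, and within $O(\log n)$ of every cluster design analyzed by \emph{any} estimator. The number of friend lists is optimal in order.
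\end{abstract}

\section{Introduction}

When a treatment spills over between friends, researchers who want the effect of treating everyone usually randomize groups of units. They map the network, cut it into clusters, and compare treated with control clusters. \citet{viviano} made the middle step a decision problem. For outcomes in $[-1,1]$ and small spillovers of size at most $\ph$, they show that the worst-case mean-squared error (MSE) of the difference in means is approximately
\begin{equation}\label{eq:B}
\cB^*(\cC)=\frac{4}{n^2}\sum_k n_k^2+\ph^2\,b(\cC)^2 .
\end{equation}
Here the $n_k$ are the cluster sizes of the partition $\cC$, and $b(\cC)$ is the average share of a unit's friends who lie in other clusters. They relax the minimization of \eqref{eq:B} to a semi-definite program (SDP) and round its solution to a partition.

Three questions remain. The loss from rounding is known only after the algorithm has run: can the optimal error be guaranteed in polynomial time? The criterion fixes both the type of design and the estimator: what is lost by fixing either? And the method needs a census of links, which is often expensive in the field: how much of the network must be observed?

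This paper answers these questions for arbitrary networks. The answers share one observation. A partition ties units together transitively, and estimation does not need transitivity.

First, we show that the value of the SDP, with its entrywise constraints, is the error of an actual experiment up to a factor $\pi/2$ (Theorem \ref{thm:score}). Draw a Gaussian vector whose covariance is the SDP solution, treat the units with positive coordinates, and \emph{weight each outcome by its coordinate}. With these weights the bias is at most the bias term of the SDP, with no loss. In the local asymptotics of \citet{viviano}, this experiment is within $\pi/2+o(1)$ of the optimal clustering, and it can be polynomially better. The estimator has to change: with the difference in means, no efficient design achieves any constant factor under the small-set expansion hypothesis (Theorem \ref{thm:hard}).

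Second, our main result gives one experiment that competes with all cluster experiments at once (Theorem \ref{thm:main}). It asks $m$ random units to list their friends, shortens the lists through a convex program, and randomizes a disjoint subfamily of them. Up to $O(1/m)$, its risk is within a constant of any design analyzed with bounded nonnegative weights. It is also within $O(\log n)$ of any cluster design with any treatment probabilities and any estimator, linear or not. The competitors may use the full network, all outcomes and unlimited computation. There is no condition on degrees or cluster sizes, and spillovers need not be small. The main step is a lower bound that extracts good shortened lists from an arbitrary estimator.

Third, we examine sharpness (Section \ref{sec:sharp}). Of order $1/R$ friend lists can be necessary for risk $R$, even when outcomes are free. The comparison with clusters is also one-sided: they never win by more than $O(\log n)$, and on some networks they lose by $n^{1-o(1)}$ whatever the estimator.

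\subsection{Related literature}

\paragraph{Cluster designs} Graph cluster randomization was developed by \citet{ugander} and \citet{eckles}, and \citet{leung} gives optimal rates in spatial settings. The model, the criterion \eqref{eq:B} and the SDP are due to \citet{viviano}, who list larger classes of estimators and non-local interference as open directions. Theorem \ref{thm:main} covers both, in the sense of attaining the optimal risk.

\paragraph{Gaussian designs} Taking signs of a Gaussian vector is the rounding of \citet{gw}. It is used for experiments by \citet{chen}, \citet{guo} and \citet{thiya}. With the difference in means, a link with latent correlation $x$ contributes $\frac2\pi\arccos x$ to the bias. The SDP charges $1-x$, and the ratio is unbounded. \citet{bhm} obtain a factor $\pi/2$ for a variance criterion under a linear exposure model, where this bias does not arise. The Gaussian identity behind our weights is classical \citep[e.g.][]{rietz}. To our knowledge, its use to remove the rounding bias is new.

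\paragraph{Conflict graphs and ego clusters} Our second experiment combines several known devices. Randomizing around focal units follows \citet{ego}; see also \citet{liu}. Resolving overlaps by random activation and a priority order is the conflict graph design of \citet{kpdh}; see also the ordered-proposal design of \citet{ka}. Our activation rule is essentially one round of the algorithm of \citet{luby}. Replacing a partition by constraints on paths of length two resembles a relaxation of correlation clustering in \citet{veldt}. Our contribution is the choice of which links to ignore, and the proof that the resulting experiment matches the competitors above.

\paragraph{Minimax theory} \citet{khs} and \citet{ka} prove lower bounds over all estimators when outcomes at different exposures are unrelated. The former also trade bias for variance by deleting vertices of the conflict graph. In the present model a unit with mixed exposure is informative about the estimand, so bounds based on missing potential outcomes do not suffice.

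\section{Setup}

There are $n$ units, with treatments $\bD\in\{0,1\}^n$ and signs $\sigma_i=2D_i-1$. The network is a nonnegative matrix $\bL$ with zero diagonal and row sums at most one. The leading case is the row-normalized adjacency matrix of a simple graph. We call row $i$ of $\bL$ the \emph{friend list} of $i$, and write
\[
\cN_i^+=\{i\}\cup\{j:L_{ij}>0\},\qquad \Delta=\max_j|\{i:j\in\cN_i^+\}| .
\]
In a simple graph, $\Delta$ is the maximum degree plus one. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

\subsection{Potential outcomes and spillover effects}

Unit $i$ has fixed potential outcomes $\mu_i(\bd)$, and we observe $Y_i=\mu_i(\bD)$. The estimand is the global average treatment effect $\tau=\frac1n\sum_i[\mu_i(\one)-\mu_i(\zero)]$. The share of $i$'s friends in the opposite arm is
\[
e_i(\bd)=\sum_jL_{ij}1\{d_j\ne d_i\},\qquad\text{with average}\quad \bar e(\bd)=\frac1n\sum_ie_i(\bd).
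\]

\begin{ass}[Outcome class]\label{ass:class}
For a given $\ph\in(0,2]$, the class $\cM$ contains all $\mu$ such that $\mu_i(\bd)$ depends only on $\bd_{\cN_i^+}$, takes values in $[-1,1]$, and satisfies $|\mu_i(\bd)-\mu_i(d_i\one)|\le\ph\,e_i(\bd)$.
\end{ass}

This is the class in Assumptions 1 and 2 of \citet{viviano}, with outcomes centered and scaled. We maintain it throughout. Their local asymptotics further require $\ph\min\{n,\Delta^2\}$ to be small, which makes $\ph\Delta$ small. We do not impose this.

\subsection{Experimental design and estimation}

An \emph{experiment} is a design together with an estimator $\hat\tau$, which may use any auxiliary randomness of the design. Its \emph{risk} is $\sup_{\mu\in\cM}\E(\hat\tau-\tau)^2$. We use three benchmarks.

\paragraph{The optimal clustering} For a partition $\cC=\{c_1,\dots,c_K\}$, let $n_k=|c_k|$, let $k(i)$ index the cluster of $i$, and let $b(\cC)=\frac1n\sum_{i,j}L_{ij}1\{k(i)\ne k(j)\}$. Define $\cB^*_{\min}=\min_\cC\cB^*(\cC)$, over all partitions.

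\paragraph{Any design, bounded weights} For $W\ge1$, let $R_W$ be the infimum of the risk over all designs and all estimators
\begin{equation}\label{eq:weighted}
\hat\tau=w_0+\frac1n\sum_{i=1}^nw_i\sigma_iY_i,\qquad 0\le w_i\le W\quad(1\le i\le n),
\end{equation}
where $w_0,\dots,w_n$ may depend on the randomization but not on outcomes. The difference in means has $w_0=0$ and $w_i=2$. Trimming and adjustment by baseline predictors also have this form. The design is unrestricted, so random clusterings and saturation designs are included.

\paragraph{Any cluster design, any estimator} A \emph{cluster design} fixes a partition and sets $D_i=\tilde D_{k(i)}$, where
\begin{equation}\label{eq:neg}
\P(\tilde D_k=d\text{ for all }k\in J)\le\prod_{k\in J}\P(\tilde D_k=d)\quad\text{for all }J\subseteq\{1,\dots,K\},\ d\in\{0,1\}.
\end{equation}
This allows independent assignments with arbitrary probabilities, as well as complete, stratified and matched-pair randomization of clusters. Let $R_{\rm cl}$ be the infimum of the risk over all cluster designs and all measurable estimators.

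\section{Attaining the MSE of the optimal clustering}

\subsection{An experiment for every feasible point of the SDP}

Let $\mathcal X=\{\bX\succeq0:X_{ii}=1,\ X_{ij}\ge0\}$, and define
\[
v(\bX)=\frac1{n^2}\sum_{i,j}X_{ij},\qquad z(\bX)=\frac1n\sum_{i,j}L_{ij}(1-X_{ij}).
\]
The matrix $X_{ij}=1\{k(i)=k(j)\}$ belongs to $\mathcal X$ and has $4v+\ph^2z^2=\cB^*(\cC)$. Hence $\cB_{\rm sdp}:=\min_{\mathcal X}(4v+\ph^2z^2)\le\cB^*_{\min}$. Up to scale, this is the relaxation of \citet{viviano}, with their optional entrywise constraints imposed and their constraints on the number of clusters dropped.

For $\bX\in\mathcal X$, the \emph{score experiment} is
\begin{equation}\label{eq:score}
g\sim N(0,\bX),\qquad D_i=1\{g_i>0\},\qquad\hat\tau=\frac{\sqrt{2\pi}}{n}\sum_ig_iY_i .
\end{equation}

\begin{thm}[Score experiment]\label{thm:score}
For every $\bX\in\mathcal X$ and $\mu\in\cM$, the experiment \eqref{eq:score} satisfies
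\[
|\E\hat\tau-\tau|\le\ph\,z(\bX),\qquad\Var(\hat\tau)\le2\pi(1+2\ph\Delta)^2\,v(\bX).
\]
If $\bX$ minimizes $2\pi v+\ph^2z^2$ over $\mathcal X$, then its risk $R$ satisfies
\[
R\le\frac\pi2(1+2\ph\Delta)^2\,\cB_{\rm sdp}\le\frac\pi2(1+2\ph\Delta)^2\,\cB^*_{\min}.
\]
If also $\ph\le1/3$, then $R$ is at most $4(1+2\ph\Delta)^2$ times the risk of the difference in means under any design.
\end{thm}

See Appendix \ref{app:score} for the proof. The minimization is an SDP; we ignore the arbitrarily small numerical error in solving convex programs. Two friends with highly correlated scores receive different treatments only when both scores are near zero. The estimator gives such units little weight, and this turns the arccosine into the linear cost $1-X_{ij}$.

\begin{exmp}[A polynomial gain]
Consider the $n$-cycle with $n^{-1/2}\le\ph\le1$. A partition into $K\ge2$ clusters has $\cB^*\ge4/K+\ph^2K^2/n^2$, so $\cB^*_{\min}\ge c_0(n\ph^2)^{1/3}/n$. Let $g$ be a normalized moving average of independent normals with weights $(s-|t|)_+$. Then $v=O(s/n)$ and $z=O(s^{-2})$. Taking $s\asymp(n\ph^2)^{1/5}$ gives risk $O((n\ph^2)^{1/5}/n)$. \qed
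\end{exmp}

\subsection{Why the estimator must change}

We call a task \emph{SSE-hard} if a randomized polynomial-time algorithm for it would give one for the small-set expansion problem. The small-set expansion hypothesis asserts that this problem is NP-hard \citep[see][]{rst}.

\begin{thm}[Hardness]\label{thm:hard}
Fix any $\rho\ge1$. The following tasks are SSE-hard, even for simple graphs with $\ph\Delta^2\le n^{-1/7}$:
\begin{itemize}
\item[(i)] finding a partition with $\cB^*(\cC)\le\rho\,\cB^*_{\min}$;
\item[(ii)] sampling from a design under which the difference in means has risk at most $\rho\,\cB^*_{\min}$.
\end{itemize}
\end{thm}

See Appendix \ref{app:hard} for the proof, which is a reduction from a theorem of \citet{rst}. On these same inputs, the score experiment attains $\rho=\pi/2+o(1)$.

\section{Matching every cluster experiment from a small survey}

Theorem \ref{thm:score} uses the whole network, and it is informative only when $\ph\Delta$ is moderate. Algorithm \ref{alg:survey} has neither restriction.

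\begin{algorithm}[!ht]
\caption{Survey experiment with $m$ respondents}\label{alg:survey}
\begin{enumerate}
\item Draw $i_1,\dots,i_m$ uniformly with replacement and collect their friend lists.
\item Over nonnegative $x_{aj}$ and $h_{aa'}$ with $x_{ai_a}=0$, solve
\begin{equation}\label{eq:qp}
\begin{aligned}
\min\quad&\frac4{m^2}\sum_{a,a'}h_{aa'}+\ph^2\Big(\frac1m\sum_{a,j}L_{i_aj}x_{aj}\Big)^2\\
\text{s.t.}\quad&x_{aj}+x_{a'j}+h_{aa'}\ge1\quad\text{for all }a,a'\text{ and }j\in\cN^+_{i_a}\cap\cN^+_{i_{a'}}.
\end{aligned}
\end{equation}
\item Set $S_a=\{j\in\cN_{i_a}^+:x_{aj}<1/3\}$. Say that $a$ and $a'$ \emph{conflict} if $S_a\cap S_{a'}\ne\emptyset$. Let $r_a$ count the respondents in conflict with $a$, including $a$. Order the respondents by decreasing $r_a$, and let $E_a$ be the set of earlier respondents in conflict with $a$.
\item Activate each $a$ independently with probability $1/r_a$. Keep $a$ if it is active and no member of $E_a$ is active. Set $w_a=1\{a\text{ kept}\}/\pi_a$, where $\pi_a=r_a^{-1}\prod_{a'\in E_a}(1-1/r_{a'})$.
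\item The sets $S_a$ of kept respondents are disjoint. Assign each of them to an arm by an independent fair coin, and assign the other units arbitrarily. Report
\[
\hat\tau=\frac2m\sum_aw_a\sigma_{i_a}Y_{i_a}.
\]
\end{enumerate}
\end{algorithm}

\begin{thm}[Main result]\label{thm:main}
For every network, every $\ph\in(0,2]$ and every $m\ge1$, Algorithm \ref{alg:survey} has risk at most
\[
C\min\Big\{\cB^*_{\min},\ \ \inf_{W\ge1}W^2R_W,\ \ \log(2n)\,R_{\rm cl}\Big\}+\frac Cm .
\]
It reads at most $m$ friend lists and $m$ outcomes, and it runs in time polynomial in the size of those lists.
\end{thm}

For instance, suppose that some design built from a census lets the difference in means reach risk $R$. Then $\lceil1/R\rceil$ friend lists suffice for risk $O(R)$, however large the population.

The proof goes through one quantity. A \emph{pruning} is a family $S=(S_1,\dots,S_n)$ with $i\in S_i\subseteq\cN_i^+$. Define
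\[
b(S)=\frac1n\sum_i\sum_{j\notin S_i}L_{ij},\qquad
\kappa(S)=\frac1{n^2}\sum_{i,i'}1\{S_i\cap S_{i'}\ne\emptyset\},
\]
\[
\Lambda=\min_S\big\{4\kappa(S)+\ph^2b(S)^2\big\}.
\]
This is \eqref{eq:B} with ``belonging to the same cluster'' replaced by a relation that need not be transitive. Taking $S_i=\cN_i^+\cap c_{k(i)}$ shows that $\Lambda\le\cB^*_{\min}$. Theorem \ref{thm:main} then follows from three lemmas.

\begin{lem}[Achievability]\label{lem:upper}
Algorithm \ref{alg:survey} has risk at most $C(\Lambda+1/m)$.
\end{lem}

See Appendix \ref{app:upper} for the proof.

\begin{lem}[Any design]\label{lem:W}
For every $W\ge1$, $\Lambda\le CW^2R_W$.
\end{lem}

See Appendix \ref{app:W} for the proof.

\begin{lem}[Any estimator]\label{lem:cluster}
Suppose that a cluster design with some estimator has risk $R$, and let $\ell=\lceil8\log(2n)\rceil$. Then $\sum_kn_k^2/n^2\le R$. Moreover, there are sets of units $U_k\supseteq c_k$, with each unit in at most $2\ell+1$ of them, such that the pruning $S_i=\{j\in\cN_i^+:i\in U_{k(j)}\}$ satisfies
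\[
\kappa(S)\le\frac1{n^2}\sum_k|U_k|^2\le500\,\ell R,\qquad\ph\,b(S)\le23\sqrt R .
\]
In particular, $\Lambda\le C\log(2n)R_{\rm cl}$.
\end{lem}

See Appendix \ref{app:cluster} for the proof. It has two main steps. If a unit's friends are spread over many more than $\ell$ clusters, they are almost never aligned, so all but the heaviest clusters can be pruned. Among the remaining clusters, we construct outcomes for which a common spillover coefficient is confounded with cluster-level shocks. A fixed point chooses the size of each shock so that a single prior bounds both the pruned links and the conflicts.

\section{Sharpness and extensions}\label{sec:sharp}

\subsection{The number of friend lists}

\begin{thm}[Survey size]\label{thm:lists}
Let the network consist of $K$ disjoint cliques of common size $s\ge8\log(2K)$, with unknown memberships. Consider an experiment that reads at most $m$ friend lists before assigning treatment, possibly adaptively, where $1\le m\le K/2$. Its estimator may use the entire network and all outcomes. Then, for some memberships, its risk is at least $c_0\min\{\ph^2,1/m\}$.
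\end{thm}

See Appendix \ref{app:lists} for the proof. Here $\cB^*_{\min}\le4/K$. When $K\ph^2$ is large, matching the optimal clustering within a constant therefore takes of order $K$ lists, which is what Theorem \ref{thm:main} uses. \citet{ka} study designs that have no information on the memberships.

\subsection{The comparison with cluster designs}

Both examples below take $\ph=1$.

\begin{exmp}[Clusters can lose a factor $n^{1-o(1)}$]
Take a $d$-regular graph with $d\asymp\log^2n$ in which the nontrivial eigenvalues of $\bL$ have absolute value at most $\lambda=O(d^{-1/2})$, as in a random regular graph. Consider any cluster design and estimator, with risk $R$. By Lemma \ref{lem:cluster}, the expander mixing lemma and the Cauchy--Schwarz inequality,
\[
1-23\sqrt R\le1-b(S)\le\sum_k\Big(\frac{|U_k|n_k}{n^2}+\lambda\frac{\sqrt{|U_k|n_k}}n\Big)\le\sqrt{500\ell}\,R+\lambda\sqrt{2\ell+1}.
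\]
Hence $R_{\rm cl}\ge c_0/\sqrt{\log n}$ for large $n$. Pruning nothing, as in \citet{kpdh}, gives $\Lambda=O(\log^4n/n)$. \qed
\end{exmp}

\begin{exmp}[The logarithm in Lemma \ref{lem:cluster} is nearly sharp]
Let $r$ be large and $K=r^2$. The units are the tuples $t\in\{1,\dots,K\}^r$ and $rK$ hubs $(p,k)$. Tuple $t$ is linked to the hubs $(p,t_p)$, $p\le r$. Assign all units independently, and in each arm average the outcomes of the tuples that lie in that arm with all their hubs.

With probability $1-O(1/K)$, each arm has at least $K/3$ hubs for every $p$. Given these counts, the eligible tuples form a product of $r$ simple random samples. The second-moment operator of the sampling weights is a tensor product, and each factor has eigenvalue $1$ on constants and at most $3/K$ on their complement. The mean over eligible tuples thus has variance at most $3/K$. The tuples' own coins and the omitted hubs contribute less, so $R_{\rm cl}=O(r^{-2})$.

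If a pruning has $b(S)\le1/4$, tuples retain at least $r/2$ hubs on average. The number $N$ of hubs retained by both of two random tuples then has $\E N\ge(r/2)^2/(rK)$ and $\E\binom N2\le r^2/(2K^2)$. So $\P(N\ge1)\ge\frac1{4r}-\frac1{2r^2}$ and $\Lambda\ge c_0/r$. The ratio $\Lambda/R_{\rm cl}$ is therefore at least of order $r\asymp\log n/\log\log n$. \qed
\end{exmp}

\begin{rem}[Both restrictions cannot be dropped together]
$\Lambda$ is not a lower bound over all designs and all estimators. Take $\ph=1$ and the incidence graph of a projective plane of order $q$. Two units have at most one common friend, so by convexity $b(S)\le1/2$ forces $\kappa(S)\ge c_0$. Thus $\Lambda\ge c_0$. Now draw an incident point and line at random. The other $q$ points on the line and the other $q$ lines through the point have disjoint closed neighborhoods once the drawn pair is removed. Each of these two samples has the pairwise inclusion probabilities of simple random sampling, so randomizing the $2q$ neighborhoods gives risk $O(1/q)$. \qed
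\end{rem}

\subsection{Non-local interference}

Theorem \ref{thm:main} does not involve $\Delta$, so $\bL$ may be dense and asymmetric. For example, let outcomes follow the linear-in-means model $Y=\nu+\beta\bd+\beta'\mathbf G\bd+\gamma\mathbf GY$, with $\mathbf G$ row-stochastic, $|\gamma|\le\bar\gamma<1$ and $|Y_i|\le1$. Let $\bL$ be the off-diagonal part of $(1-\bar\gamma)\sum_{p\ge1}\bar\gamma^{p-1}\mathbf G^p$. Expanding $(\mathbf I-\gamma\mathbf G)^{-1}$ shows that these outcomes lie in $\cM$ whenever $|\beta\gamma+\beta'|\le(1-\bar\gamma)\ph$. The survey must then supply the respondents' rows of this matrix, and all benchmarks still refer to the full class $\cM$.

\section{Conclusions}

The accuracy of the optimal clustering is available in polynomial time, although the clustering itself is hard to find. With a census and small spillovers, the causal clustering SDP can be used directly as a design, at a cost of $\pi/2$. Without a census, a survey of the order of the effective sample size matches every cluster experiment up to a logarithm.

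These are worst-case guarantees, and they take $\ph$ as given. The constant in Theorem \ref{thm:main} is large as proved, and Algorithm \ref{alg:survey} discards outcomes that would help in favorable populations. It remains open whether an efficient experiment can improve $\pi/2$ to $1$, or match $R_{\rm cl}$ within a constant.

\appendix

\section{Proofs}

\subsection{Auxiliary lemmas}

\begin{lem}[Difference in means]\label{lem:dm}
Let $\ph\le1$. Under any design and for any $y\in[-1,1]^n$, the risk of the difference in means is at least
\[
4(1-\ph)^2\,\E\Big(\frac1n\sum_i\sigma_iy_i\Big)^2+4\ph^2\big(\E\,\bar e(\bD)\big)^2 .
\]
\end{lem}

\begin{proof}
The outcomes $\mu_i(\bd)=\pm(1-\ph)y_i+(2d_i-1)\ph e_i(\bd)$ lie in $\cM$ and have $\tau=0$. The estimator equals $\pm2(1-\ph)\frac1n\sum_i\sigma_iy_i+2\ph\,\bar e(\bD)$. Average the MSE over the two signs and apply Jensen's inequality.
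\end{proof}

The next lemma is a form of the van Trees inequality \citep[see][]{gl}. The \emph{cosine law} has density $\cos^2(\pi t/2)$ on $[-1,1]$ and Fisher information $\pi^2$.

\begin{lem}[Unobserved direction]\label{lem:vt}
Let $\zeta$ have independent coordinates, each standard normal ($I_k=1$) or cosine ($I_k=\pi^2$). Let $f$ be smooth with bounded gradient. Let $T$ be measurable and constant on every line parallel to a vector $h\ne0$. Then
\[
\E(T(\zeta)-f(\zeta))^2\ge\frac{(\E\langle h,\nabla f(\zeta)\rangle)^2}{\sum_kh_k^2I_k}.
\]
\end{lem}

\begin{proof}
We may assume $\E T^2<\infty$. The density $p$ of $\zeta$ is continuously differentiable, and $Q=-\langle h,\nabla p\rangle/p$ has $\E Q^2=\sum_kh_k^2I_k$. Integrating by parts along lines parallel to $h$ gives $\E[QT]=0$ and $\E[Qf]=\E\langle h,\nabla f\rangle$. Apply the Cauchy--Schwarz inequality to $\E[Q(f-T)]$.
\end{proof}

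\subsection{Proof of Theorem \ref{thm:score}}\label{app:score}

Write $Y_i=\mu_i(D_i\one)+\delta_i$. Then $\delta_i$ is a function of $\sigma_{\cN_i^+}$, and $|\delta_i|\le\ph e_i(\bD)\le\ph$. We have $\hat\tau=F+Z$, where
\[
F=\frac{\sqrt{2\pi}}n\sum_i\big[(g_i)_+\mu_i(\one)-(-g_i)_+\mu_i(\zero)\big],\qquad Z=\frac{\sqrt{2\pi}}n\sum_ig_i\delta_i .
\]

\paragraph{Bias} Since $\E(g_i)_+=1/\sqrt{2\pi}$, we have $\E F=\tau$. Since $\E[g_i\mid g_j]=X_{ij}g_j$,
\[
\E\big[|g_i|1\{\sigma_i\ne\sigma_j\}\big]=\tfrac12\,\E\big[|g_i|-g_i\sigma_j\big]=\frac{1-X_{ij}}{\sqrt{2\pi}} .
\]
Summing against $L_{ij}$ gives $|\E Z|\le\ph z(\bX)$.

\paragraph{Variance of $F$} The function $F$ is Lipschitz in $g$, with partial derivatives at most $\sqrt{2\pi}/n$ in absolute value. The Gaussian Poincar\'e inequality and $X_{ij}\ge0$ give $\Var F\le\E[\nabla F^\top\bX\nabla F]\le2\pi v(\bX)$.

\paragraph{Variance of $Z$} Let $s_{ii'}=\sum_{j\in\cN_i^+}\sum_{j'\in\cN_{i'}^+}X_{jj'}$. We claim that
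\begin{equation}\label{eq:cov}
|\Cov(g_i\delta_i,g_{i'}\delta_{i'})|\le4\ph^2s_{ii'} .
\end{equation}
The left side is at most $\ph^2$, so assume $s_{ii'}<1/4$. Extend $\delta_i$ multilinearly to $[-1,1]^{\cN_i^+}$. The extension and its partial derivatives are bounded by $\ph$. Replace each sign $\sigma_j$ by $\chi(g_j)$, where $\chi(t)=2\Phi(t/\epsilon)-1$ and $\Phi$ is the normal distribution function. This turns $g_i\delta_i$ into a smooth function $f_i$ with
\[
|\partial_jf_i(u)|\le\ph\big(1+|u_i|\chi'(u_j)\big).
\]
For $t\in[0,1]$, let $(U,V)$ be centered Gaussian under $\E_t$, with the marginal laws of $g_{\cN_i^+}$ and $g_{\cN_{i'}^+}$ and with cross-covariances $tX_{jj'}$. Gaussian interpolation gives
\[
\Cov(f_i,f_{i'})=\int_0^1\sum_{j,j'}X_{jj'}\,\E_t\big[\partial_jf_i(U)\,\partial_{j'}f_{i'}(V)\big]\,dt .
\]
Let $\xi,\xi'$ be independent standard normals. Because $\chi'$ is twice the $N(0,\epsilon^2)$ density, $\E_t[|U_iV_{i'}|\chi'(U_j)\chi'(V_{j'})]$ equals four times the density of $(U_j+\epsilon\xi,V_{j'}+\epsilon\xi')$ at the origin, multiplied by the conditional mean of $|U_iV_{i'}|$ given that this pair is zero. The density is at most $1/(2\pi\sqrt{15/16})$. The conditional mean is at most one, since $U_i$ and $V_{i'}$ remain centered with variances at most one. So the expectation is less than $1$. In the same way, $\E_t[|U_i|\chi'(U_j)]$ and $\E_t[|V_{i'}|\chi'(V_{j'})]$ are at most $2/\sqrt{2\pi}<1$. Therefore $\E_t|\partial_jf_i\,\partial_{j'}f_{i'}|\le4\ph^2$. Letting $\epsilon\to0$ proves \eqref{eq:cov} by dominated convergence.

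Since $\sum_{i,i'}s_{ii'}\le\Delta^2n^2v(\bX)$, we obtain $\Var Z\le2\pi(2\ph\Delta)^2v(\bX)$. Adding the standard deviations of $F$ and $Z$ gives the variance bound.

\paragraph{Comparisons} The optimized experiment has $R\le(1+2\ph\Delta)^2\min_{\mathcal X}(2\pi v+\ph^2z^2)$, and this minimum is at most $\frac\pi2\cB_{\rm sdp}$.

For the last claim, take any design, let $R'$ be the risk of its difference in means, and set $\Sigma=\E[\sigma\sigma^\top]$. The matrix $X'_{ij}=\Sigma_{ij}^2$ lies in $\mathcal X$ by the Schur product theorem. Since $1-t^2\le2(1-t)$, we have $z(\bX')\le2z(\Sigma)=4\E\,\bar e(\bD)$. Averaging Lemma \ref{lem:dm} over $y$ distributed as an independent copy of $\sigma$ gives
\[
R'\ge4(1-\ph)^2v(\bX')+\ph^2z(\bX')^2/4 .
\]
For $\ph\le1/3$ we have $16(1-\ph)^2\ge2\pi$, so $2\pi v(\bX')+\ph^2z(\bX')^2\le4R'$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

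A weighted graph is a symmetric probability distribution $\omega$ on $V\times V$, with marginal $\nu$. Theorem 3.5 of \citet{rst} (arXiv numbering), with its parameter $\gamma$ small, gives an absolute constant $c_1>0$ with the following property. For all sufficiently small $\epsilon>0$ and all $q$, it is SSE-hard to distinguish these two cases.
\begin{itemize}
\item \emph{Yes:} $V$ splits into $q$ sets $A$, each with $\nu(A)=1/q$ and $\omega(A\times A^c)\le2\epsilon/q$.
\item \emph{No:} $\omega(A\times A^c)\ge c_1\sqrt\epsilon$ whenever $\nu(A)\in[\frac1{10},\frac9{10}]$.
\end{itemize}
Take $\epsilon$ small depending on $\rho$, and set $q=\lceil\epsilon^{-2}\rceil$ and $\delta=\epsilon^3$.

\paragraph{A simple graph} Let $m_{uv}=\lceil|V|^2\omega(u,v)/\delta\rceil$, $m_u=\sum_vm_{uv}$ and $N=\sum_um_u$. The distribution $m_{uv}/N$ is within $O(\delta)$ of $\omega$ in total variation. Set $T=\lceil N/\delta^3\rceil$. Replace each $u$ by $Tm_u$ clones, and link distinct clones of $u$ and $v$ independently with probability $m_{uv}/(m_um_v)$. The resulting graph $H$ has $n_1=TN$ vertices, with expected degrees in $[T-1,T]$.

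By Chernoff and union bounds, the following hold with probability at least $0.9$. All degrees are $(1\pm\delta)T$. The number of links across each of the $2^{n_1}$ cuts is within $\delta Tn_1$ of its mean. In the Yes case, so is the number of links between the $q$ sets. We work on this event.

In the Yes case, $H$ has a partition with $\sum_kn_k^2/n_1^2=O(\epsilon^2)$ and $b=O(\epsilon)$.

In the No case, take an assignment on $H$ that treats a share in $[\frac14,\frac34]$, and let $f_u$ be the treated share of the clones of $u$. Then $\bar e=\psi+O(\delta)$, where
\[
\psi=\sum_{u,v}\omega(u,v)\big[f_u(1-f_v)+f_v(1-f_u)\big].
\]
Let $A=\{u:f_u\ge1/2\}$. The bracket is always at least $\min\{f_u,1-f_u\}$, and it is at least $1/2$ when $A$ separates $u$ from $v$. Hence $|\nu(A)-\sum_u\nu(u)f_u|\le\psi$ and $\psi\ge\omega(A\times A^c)$. Either $\psi\ge1/8$, or $\nu(A)\in[\frac1{10},\frac9{10}]$ and $\psi\ge c_1\sqrt\epsilon$. In both cases $\bar e\ge c_1\sqrt\epsilon/2$.

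\paragraph{The reduction} Let the network be $M=n_1^6$ disjoint copies of $H$, and let $\ph=M^{-1/2}$. Then $\ph\Delta^2\le1/n_1=n^{-1/7}$. In the Yes case, $\cB^*_{\min}\le C\epsilon^2/M$. Solving either task then lets us draw $\sigma$ such that
\[
\E\Big(\frac1n\sum_i\sigma_iy_i\Big)^2+4\ph^2(\E\,\bar e)^2\le\frac{C\rho\epsilon^2}M\qquad\text{for all }y\in\{-1,1\}^n .
\]
For (ii) this is Lemma \ref{lem:dm}. For (i), assign clusters by independent fair coins: the first term is at most $\sum_kn_k^2/n^2$, and $2\E\,\bar e=b(\cC)$.

Average over $y$ constant on each copy, with independent fair signs. On a uniformly chosen copy, the mean sign then has second moment at most $C\rho\epsilon^2$, and $\bar e$ has mean at most $C\sqrt\rho\,\epsilon$. By Markov's inequality, with probability at least $0.9$ that copy has treated share in $[\frac14,\frac34]$ and $\bar e<c_1\sqrt\epsilon/2$. This can be checked, and it is impossible in the No case. \qed

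\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}

Let $\hat\kappa=m^{-2}\sum_ar_a$, $\beta_a=\sum_{j\notin S_a}L_{i_aj}\in[0,1]$ and $\hat b=m^{-1}\sum_a\beta_a$.

\paragraph{Sampling and rounding} Restricting an optimal pruning $S^*$ to the respondents gives a zero-one feasible point of \eqref{eq:qp}. Its share of conflicting pairs has mean at most $\kappa(S^*)+1/m$. Its average pruned weight has mean $b(S^*)$ and variance at most $1/(4m)$. So the value of \eqref{eq:qp} has expectation at most $\Lambda+5/m$.

At the solution, a pruned friend has $x_{aj}\ge1/3$ and a conflicting pair has $h_{aa'}\ge1/3$. Therefore
\begin{equation}\label{eq:round}
\E\big[4\hat\kappa+\ph^2\hat b^2\big]\le9(\Lambda+5/m).
\end{equation}

\paragraph{The weights} Condition on the respondents. Then $\E w_a=1$. The set $E_a$ has at most $r_a-1$ elements, each with $r_{a'}\ge r_a$. Hence $\E w_a^2=1/\pi_a\le\ee\,r_a$.

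Distinct respondents in conflict are never both kept, so their covariance is $-1$. If $a$ and $a'$ do not conflict, then
\[
\E[w_aw_{a'}]=\prod_{p\in E_a\cap E_{a'}}\Big(1+\frac1{r_p-1}\Big)\le\exp(t_{aa'}),\qquad t_{aa'}=\sum_{p\in E_a\cap E_{a'}}\frac1{r_p-1}\le1 .
\]
So $0\le\Cov(w_a,w_{a'})\le(\ee-1)t_{aa'}$. Each $p$ appears for at most $(r_p-1)^2$ ordered pairs. Adding the three cases,
\begin{equation}\label{eq:weights}
\sum_a\E w_a^2+\sum_{a\ne a'}|\Cov(w_a,w_{a'})|\le\big(\ee+1+(\ee-1)\big)\sum_ar_a=2\ee\,m^2\hat\kappa .
\end{equation}

\paragraph{The error} Let $\tau_a=\mu_{i_a}(\one)-\mu_{i_a}(\zero)$, $y_a=\mu_{i_a}(\one)+\mu_{i_a}(\zero)$ and $\bar\tau=m^{-1}\sum_a\tau_a$. Note that $\tau_a^2+y_a^2\le4$. A kept respondent has $e_{i_a}(\bD)\le\beta_a$. Therefore $\hat\tau-\bar\tau=F+Z$, where
\[
F=\frac1m\sum_a\big[(w_a-1)\tau_a+w_a\sigma_{i_a}y_a\big],\qquad|Z|\le\frac{2\ph}m\sum_aw_a\beta_a .
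\]
Given the weights, the signs of kept respondents are independent and fair. By \eqref{eq:weights}, $\E F^2\le8\ee\hat\kappa$ and $\E Z^2\le4\ph^2(\hat b^2+2\ee\hat\kappa)$. Since $\ph\le2$, the conditional mean of $(\hat\tau-\bar\tau)^2$ is at most $C(4\hat\kappa+\ph^2\hat b^2)$. The result follows from \eqref{eq:round} and $\E(\bar\tau-\tau)^2\le4/m$. \qed

\subsection{Proof of Lemma \ref{lem:W}}\label{app:W}

Let an experiment of the form \eqref{eq:weighted} have risk $R$. Averaging the MSE over $\mu$ and $-\mu$ shows that setting $w_0=0$ does not increase the risk. Define
\[
w_i^d=w_i1\{D_i=d\},\qquad q_{ij}=\E[w_i1\{D_j\ne D_i\}].
\]
The outcomes $\mu_i(\bd)=y_i1\{d_i=d\}$ and $\mu_i(\bd)=(2d_i-1)\ph e_i(\bd)/2$ give, respectively,
\begin{equation}\label{eq:tests}
\E\Big(\frac1n\sum_i(w_i^d-1)y_i\Big)^2\le R\quad\text{for all }y\in[-1,1]^n,\qquad\frac\ph n\sum_{i,j}L_{ij}q_{ij}\le2\sqrt R .
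\end{equation}

\paragraph{The pruning} Call $i$ \emph{good} if $\E w_i^d\ge3/4$ for both $d$, and \emph{bad} otherwise. The first bound in \eqref{eq:tests} implies $\frac1n\sum_i|\E w_i^d-1|\le\sqrt R$, so the share $f$ of bad units is at most $8\sqrt R$. Set $S_i=\{j\in\cN_i^+:q_{ij}\le1/(8W)\}$ for good units and $S_i=\{i\}$ for bad units. The second bound gives
\[
\ph\,b(S)\le\ph f+16W\sqrt R\le32W\sqrt R .
\]

\paragraph{Conflicts} Suppose that $i,i'$ are good and $j\in S_i\cap S_{i'}$. If $w_i^1w_{i'}^0\ne0$, then $D_j$ differs from $D_i$ or from $D_{i'}$. Thus $\E[w_i^1w_{i'}^0]\le W(q_{ij}+q_{i'j})\le1/4$, and
\[
\Gamma_{ii'}:=\E[(w_i^1-1)(w_{i'}^0-1)]\le\tfrac14-\tfrac32+1=-\tfrac14 .
\]
Let $\tilde w$ be an independent copy of the weights, and let $Q_d=\frac1n\sum_i(w_i^d-1)(\tilde w_i^d-1)$. Since $|\tilde w_i^d-1|\le W$, \eqref{eq:tests} gives $\E Q_d^2\le W^2R$. Hence
\[
\frac1{n^2}\sum_{i,i'}\Gamma_{ii'}^2=\E[Q_1Q_0]\le W^2R .
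\]
The conflicting pairs of good units therefore number $\kappa_0n^2$, with $\kappa_0\le16W^2R$.

The good units that retain a given bad unit conflict pairwise, so there are at most $n\sqrt{\kappa_0}$ of them. Consequently $\kappa(S)\le\kappa_0+2f\sqrt{\kappa_0}+f^2\le144W^2R$, and $\Lambda\le1600W^2R$. \qed

\subsection{Proof of Lemma \ref{lem:cluster}}\label{app:cluster}

We use that $R$ is at least the average MSE under any prior on $\cM$. Let $a_{ik}=\sum_{j\in c_k}L_{ij}$.

\paragraph{Cluster sizes} Let $\mu_i(\bd)=\theta_{k(i),d_i}$, with independent fair signs $\theta_{k,d}$. One sign per cluster is unobserved, so the posterior variance of $\tau$ is $\sum_kn_k^2/n^2$. Hence $\sum_kn_k^2/n^2\le R$.

\paragraph{Light clusters} Split the cluster indices into $J_0$ and $J_1$ so that $\P(\tilde D_k=d)\le1/2$ for $k\in J_d$. Fix $d$ and $i$, and let sums in this step range over $J_d\setminus\{k(i)\}$. Let $H_i^d$ contain the $\ell$ indices in this range with the largest $a_{ik}$, or all of them if there are fewer. Let $t_i^d$ be the sum of the remaining $a_{ik}$. We claim that
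\begin{equation}\label{eq:tail}
\P\Big(\sum_ka_{ik}1\{\tilde D_k\ne d\}<t_i^d/4\Big)\le\frac1{2n}.
\end{equation}

Assume $t_i^d>0$. Let $a>0$ be the $\ell$-th largest weight, and set $a_k'=\min\{1,a_{ik}/a\}$ and $M=\sum_ka'_k=\ell+t_i^d/a$. The event in \eqref{eq:tail} implies $\sum_ka'_k1\{\tilde D_k=d\}>3M/4$, while this sum has mean at most $M/2$. By \eqref{eq:neg}, for $s>0$ the expectation of $\prod_k(1+(\ee^{sa'_k}-1)1\{\tilde D_k=d\})$ is at most its value under independence. So Hoeffding's bound applies, as in \citet{ps}, and the probability is at most $\ee^{-M/8}\le\ee^{-\ell/8}$. This proves \eqref{eq:tail}.

With probability at least $1/2$, therefore, every unit in arm $d$ has $e_i(\bD)\ge t_i^d/4$. On that event, the two members of $\cM$
\[
\mu_i(\bd)=\pm\ph\,1\{d_i=d\}\big(t_i^d/4-e_i(\bd)\big)_+
\]
both produce outcomes equal to zero. Their estimands are opposite, with absolute value $\frac\ph{4n}\sum_it_i^d$. Thus
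\begin{equation}\label{eq:light}
\frac\ph n\sum_it_i^d\le\sqrt{32R}\qquad(d=0,1).
\end{equation}

\paragraph{A threshold for each cluster} Let $A_{ik}=\ph a_{ik}1\{k\in H_i^0\cup H_i^1\}$. Each row of $A$ has at most $2\ell$ nonzero entries. For a nonzero column $k$ and a threshold $\lambda_k>0$, define
\[
V_{ik}=\min\{1,A_{ik}/\lambda_k\},\qquad u_k=\frac1n\sum_iV_{ik}.
\]
For a zero column, set $\lambda_k=V_{ik}=u_k=0$. Let
\[
G=\sum_k\lambda_ku_k=\frac1n\sum_{i,k}\min\{A_{ik},\lambda_k\}.
\]
We will choose the thresholds so that
\begin{equation}\label{eq:heavy}
\sum_ku_k^2=2\ell\,G^2,\qquad G^2\le119R .
\end{equation}
This is trivial if $A=0$, so suppose $A\ne0$.

For a nonzero column, $\lambda_k/u_k$ is continuous in $\lambda_k$ and increases strictly from $0$ to $\infty$. So for each $\alpha>0$ there is a unique solution of $\lambda_k=\alpha u_k$, and it increases continuously from $0$ to $\infty$ with $\alpha$. Choose $\alpha$ so that $2\ell\sum_k\lambda_k^2=1$. Since $\lambda$ and $u$ are proportional, $G^2=\sum_k\lambda_k^2\sum_ku_k^2$. This is the first part of \eqref{eq:heavy}.

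\paragraph{Confounding the spillover with cluster shocks} Draw independently a uniform arm $d$, standard normals $\theta_k$, and $\eta$ from the cosine law. Where $V_{ik}>0$, let $f_{ik}(\bd)=a_{ik}^{-1}\sum_{j\in c_k}L_{ij}1\{d_j\ne d\}$. Set
\[
\mu_i(\bd)=1\{d_i=d\}\,\sin\Big(\sum_{k:V_{ik}>0}V_{ik}\Big[\frac{\theta_k}{\sqrt{2\ell}}+\eta\lambda_kf_{ik}(\bd)\Big]\Big).
\]
Because $|\eta|\le1$ and $\lambda_kV_{ik}\le\ph a_{ik}$, these outcomes lie in $\cM$. The estimand is $\tau=\frac{2d-1}n\sum_i\sin(\gamma_i)$, where $\gamma_i=\sum_kV_{ik}\theta_k/\sqrt{2\ell}$ is centered Gaussian with variance at most one.

Condition on $d$ and on all randomness of the experiment. Treatment is constant on clusters, so $f_{ik}(\bD)=1\{\tilde D_k\ne d\}$. The observed outcomes are therefore unchanged when $(\theta,\eta)$ moves in the direction
\[
h_k=\sqrt{2\ell}\,\lambda_k1\{\tilde D_k\ne d\},\qquad h_\eta=-1 .
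\]
The denominator in Lemma \ref{lem:vt} is at most $1+\pi^2$. Since $\E\cos(\gamma_i)\ge\ee^{-1/2}$,
\[
|\E\langle h,\nabla\tau\rangle|\ge\ee^{-1/2}G_d,\qquad G_d=\sum_{k:\tilde D_k\ne d}\lambda_ku_k .
\]
For every assignment, $G_0+G_1=G$. Averaging Lemma \ref{lem:vt} over $d$ and the design gives
\[
R\ge\frac{\E[G_0^2+G_1^2]}{2\ee(1+\pi^2)}\ge\frac{G^2}{4\ee(1+\pi^2)}\ge\frac{G^2}{119},
\]
which completes \eqref{eq:heavy}.

\paragraph{Collecting the bounds} Let $U_k=c_k\cup\{i:V_{ik}=1\}$. Each unit lies in at most $2\ell+1$ of these sets. If $j\in S_i\cap S_{i'}$, then $i,i'\in U_{k(j)}$. Hence
\[
\kappa(S)\le\frac1{n^2}\sum_k|U_k|^2\le\sum_k\Big(\frac{n_k}n+u_k\Big)^2\le2R+476\,\ell R\le500\,\ell R .
\]
If $i\notin U_k$, then either $a_{ik}$ is counted in $t_i^0+t_i^1$, or $\ph a_{ik}=A_{ik}=\min\{A_{ik},\lambda_k\}$. By \eqref{eq:light} and \eqref{eq:heavy}, $\ph\,b(S)\le2\sqrt{32R}+G\le23\sqrt R$. \qed

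\subsection{Proof of Theorem \ref{thm:lists}}\label{app:lists}

Draw the memberships uniformly. Independently, draw a uniform arm $d$ and independent cosine variables $\eta,\theta_1,\dots,\theta_K$. For $i$ in clique $k$, let
\[
\mu_i(\bd)=\tfrac12\,1\{d_i=d\}\big[\theta_k+\eta\ph\,(1/4-e_i(\bd))_+\big].
\]
These outcomes lie in $\cM$, and $\tau=\frac{2d-1}2\big(\frac1K\sum_k\theta_k+\eta\ph/4\big)$.

The lists reveal at most $m$ cliques. Given the lists and $\bD$, the other units are partitioned uniformly. Let $d^*$ be an arm containing at most half of them. By Hoeffding's inequality for sampling without replacement, an unrevealed clique has fewer than $s/4$ members outside arm $d^*$ with probability at most $\ee^{-s/8}\le1/(2K)$. So with probability at least $1/4$, we have $d=d^*$ and every arm-$d$ unit in an unrevealed clique has $e_i(\bD)\ge1/4$.

Condition on memberships, randomization and an arm $d$ for which this event occurs. Let $p_k$ be the common value of $(1/4-e_i(\bD))_+$ over the arm-$d$ members of clique $k$, or zero if there are none. Then $p_k\le1/4$, and at most $m$ of the $p_k$ are nonzero. The data are unchanged in the direction $h_\eta=1$, $h_k=-\ph p_k$. In this direction,
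\[
|\langle h,\nabla\tau\rangle|=\frac\ph2\Big(\frac14-\frac1K\sum_kp_k\Big)\ge\frac\ph{16}.
\]
By Lemma \ref{lem:vt}, the risk averaged over memberships is at least
\[
\frac14\cdot\frac{\ph^2/256}{\pi^2(1+m\ph^2/16)}\ge c_0\min\{\ph^2,1/m\}.
\]
Some choice of memberships has risk at least this average. \qed

\end{document}
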